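# A Faster $k$-means++ Local Search with Approximation Ratio $3+\epsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search started from $k$-means++ gives a constant approximation for $k$-means. For $n$ points in $\mathbb R^d$, Liang, Sarkhel, Song, Yin, Yin and Zhuo obtain a large constant in $\widetilde O(nd+nk^2)$ time. The best published ratio in any polynomial time is $3+\ln 2+\epsilon$. For every fixed $\epsilon>0$, we give an algorithm that opens at most $k$ centers, achieves ratio $3+\epsilon$, and runs in $\widetilde O(nd+k^2)$ time.

## 1 Introduction

The $k$-means problem asks for $k$ centers in $\mathbb R^d$ that minimize the sum of squared distances from $n$ given points to their nearest centers. Algorithms for it have followed two lines.

The first line aims at speed. $k$-means++ [AV07] has ratio $O(\log k)$. Lattanzi and Sohler [LS19] made the ratio constant by adding local search, in $\widetilde O(ndk^2)$ time. Liang et al. [LSS+22] reduced the time to $\widetilde O(nd+nk^2)$. Jiang et al. [JJLL25], using the coresets of [DSS24], obtain ratio $O(c)$ in $\widetilde O(nd+k^{1+1/c})$ time.

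The second line aims at the ratio. It went from $9+\epsilon$ [KMN+04] through $6.357$ [ANSW19] and $4+\epsilon$ [CCG+26] to $3+\ln2+\epsilon\approx3.694$ [ACC+26]. In high dimension, these algorithms start from a candidate set whose size is a polynomial of degree growing with $1/\epsilon$.

We show that a ratio below all of these is possible within the running time of [LSS+22].

### 1.1 Our Results

**Theorem 1.1** (Informal version of Theorem 5.1). *For every fixed $\epsilon>0$, a randomized algorithm computes a $(3+\epsilon)$-approximation for Euclidean $k$-means, with high probability, in $\widetilde O(nd+k^2)$ time and space.*

| Reference | Ratio | Time |
|---|---|---|
| [LS19] | $O(1)$ | $\widetilde O(ndk^2)$ |
| [LSS+22] | $O(1)$ | $\widetilde O(nd+nk^2)$ |
| [JJLL25] | $O(c)$ | $\widetilde O(nd+k^{1+1/c})$ |
| [ACC+26] | $3+\ln 2+\epsilon$ | polynomial for fixed $\epsilon$ |
| Theorem 1.1 | $3+\epsilon$ | $\widetilde O(nd+k^2)$ |

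The time is nearly linear in the input size when $k\le\sqrt{nd}$. For larger $k$, [JJLL25] is faster, with a much larger constant. Our logarithmic factors have a high degree that depends on $\epsilon$, so the result is theoretical.

The main obstacle is to find accurate centers without enumerating all averages of $1/\epsilon$ points. The proof has three steps.

1. We shrink the input to $k+\widetilde O(\sigma+1)$ points, where $\sigma$ is a number of centers that the optimum can spare.
2. We open some permanent centers and list sets of polylogarithmic size, called bags. Every cluster of a near-optimal solution splits into a part inside one bag and a part that the permanent centers handle cheaply.
3. We run a multi-swap local search that draws new centers from the bags. Between searches, each point is shifted away from a running average of its earlier centers.

## 2 Related Work

**Local search.** Our test swaps follow [AGK+04, KMN+04, GT08]. Beretta et al. [BCLP23] combine multi-swaps with $k$-means++ and reach ratio $9+\epsilon$, with an exponent of $k$ that depends on $\epsilon$. Keeping a search tree of center distances for each point is the distance oracle of [LSS+22]. Our random marking of centers is a form of color-coding [AYZ95].

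**Stability and compression.** Treating separately the instances that can spare centers and the stable ones is an established approach; see [ABS10, CCG+25]. Our kernel adapts importance sampling [FL11] and coresets with an additive offset [FSS20]. The bag construction uses Ward's merging cost [War63] and Frank–Wolfe steps [FW56].

**Roadmap.** Section 3 gives notation and known lemmas. Section 4 describes the data structures. Section 5 states the algorithm and the main theorem. Section 6 bounds time and space, and Section 7 concludes. Appendix A proves correctness.

## 3 Preliminary

Section 3.1 fixes notation, Section 3.2 defines costs, and Section 3.3 lists the results we import.

### 3.1 Notation

We assume $k\ge2$ and unit-cost real arithmetic. Fix a sufficiently small constant $\epsilon>0$, and put
$$t=\lceil1/\epsilon\rceil,\qquad \xi=\epsilon/\log_2k .$$
Let $\Delta$ be the ratio of the largest to the smallest nonzero input distance, and let $\delta$ be the failure probability. $O(\cdot)$ hides absolute constants. $\widetilde O(\cdot)$ hides a polynomial in $\log(nd\Delta/\delta)$ that may depend on $\epsilon$. We write $d(x,S)$ for the distance from $x$ to $S$, with $d(x,\emptyset)=\infty$.

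### 3.2 Related Definitions

**Definition 3.1** (Cost and means). For a set $C$ with positive weights $w_x$, let $\mathrm{cost}(C,S)=\sum_{x\in C}w_x\,d(x,S)^2$. Let $\mu(C)$ be the weighted mean, and let $\mathrm{cost}(C)=\mathrm{cost}(C,\{\mu(C)\})$, with $\mathrm{cost}(\emptyset)=0$. The cost of a family of clusters is the sum of their costs. A *$t$-mean* of $C$ is the unweighted average of $t$ of its points, with repetitions allowed.

### 3.3 Useful Lemmas

**Lemma 3.2** (Folklore; (c) is from [IKI94]). *Let $C$ have total weight $W$.*

*(a) $\mathrm{cost}(C,\{c\})=\mathrm{cost}(C)+W\|c-\mu(C)\|^2$.*

*(b) Summing over unordered pairs,*
$$\mathrm{cost}(C)=\frac1W\sum w_xw_y\|x-y\|^2=\frac1W\sum(w_x+w_y)\,\mathrm{cost}(\{x,y\}).$$
*So if every pair costs at least $f$, then $\mathrm{cost}(C)\ge(|C|-1)f$.*

*(c) If $c$ averages $t$ independent draws from $C$, proportional to weight, then $\mathbb E\,\mathrm{cost}(C,\{c\})=(1+1/t)\,\mathrm{cost}(C)$.*

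**Lemma 3.3** (Coreset, [DSS24]). *In $\widetilde O(nd)$ time one can compute a weighted set of $\widetilde O(k)$ points that, with probability at least $2/3$, preserves the cost of every set of $k$ centers within a factor $1\pm\epsilon$.*

This lemma is the only place where $\Delta$ enters.

**Lemma 3.4** (JL lemma, [JL84]). *A Gaussian map into $O(\epsilon^{-2}\log(r/\delta))$ dimensions preserves all squared distances among $r$ points within a factor $1\pm\epsilon$, with probability at least $1-\delta$.*

**Lemma 3.5** ([AV07]). *On a weighted set, $k$-means++ makes $O(k)$ distance computations per point. It selects $k$ input points whose expected cost is $O(\log k)$ times the optimum.*

## 4 Data Structure

Section 4.1 builds the kernel, and Section 4.2 builds the permanent centers and the bags.

The input here is a weighted set $P_0$ of $\widetilde O(k)$ points in dimension $\widetilde O(1)$, with more than $k$ distinct points. Let $\mathrm{OPT}$ be its optimal cost. Let $S_0$ be the output of $k$-means++ on $P_0$, and put $\Gamma=\mathrm{cost}(P_0,S_0)\ge\mathrm{OPT}$.

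### 4.1 Kernel

Partition $P_0$ into cells by nearest center in $S_0$. For $s\in S_0$, let $W_s$ be the weight of its cell and let $\Delta_s=d(s,S_0\setminus\{s\})$. Let $m\ge1$ be the least integer such that fewer than $m$ centers have $W_s\Delta_s^2<\Gamma/m$. Put
$$\lambda=\Gamma/m,\qquad\sigma=\lfloor\xi(m-1)\rfloor .$$
Then $m\le k+1$ and $m\le2(\sigma+1)/\xi$.

The *core* of $s$ consists of the points $x$ in its cell with $\|x-s\|^2\le\xi^2\lambda/W_s$. All other points are *light*. Let $\Gamma'\le\Gamma$ be the cost of the light points under $S_0$, and let $\omega$ be the total cost of the cores as clusters. The *kernel* $X$ contains:

- the mean of each core, with the weight of that core;
- $U$ independent samples of light points, if there are any. A light point $x$ in the cell of $s$ is drawn with probability $w_x\|x-s\|^2/\Gamma'$ and receives weight $\Gamma'/(U\|x-s\|^2)$.

We merge coincident points, call the elements of $X$ *atoms*, and put $N=|X|\le k+U$.

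**Theorem 4.1** (Kernel). *For a suitable $U=\widetilde O(m)$, the following hold with probability at least $0.99$.*

*(a) $X$ has a partition into at most $k-3\sigma$ clusters of cost at most $\mathrm{OPT}-\omega+O(\xi\Gamma)$.*

*(b) If $S$ consists of at most $k$ $t$-means of $X$ and $\mathrm{cost}(X,S)\le10\Gamma$, then $\mathrm{cost}(P_0,S)\le\mathrm{cost}(X,S)+\omega+O(\xi\Gamma)$.*

The proof is in Section A.1.

When $N>k$, we refine the partition in (a) to exactly $k-3\sigma$ clusters and call it $\mathcal C_0$. It is used only in the analysis. Put $E=U+3\sigma+1=\widetilde O(\sigma+1)$. Then $\mathrm{cost}(\mathcal C_0)\le2\Gamma$, and at most $2E$ atoms lie in non-singleton clusters of $\mathcal C_0$.

### 4.2 Frame

**Definition 4.2** (Frame and witness). An *$L$-frame* is a set $B$ of at most $k$ *base centers* together with a family $\mathcal Q$ of nonempty subsets of $X$, called *bags*. Every bag has at most $L$ atoms, every atom outside $B$ lies in a bag, and
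$$\sum_{Q\in\mathcal Q}|Q|^2\le k-|B|+L(\sigma+1).\tag{1}$$
A *witness* is a family $\mathcal C$ of disjoint clusters, each contained in a bag, with $|B|+|\mathcal C|\le k-\sigma$. If $A$ is the set of atoms in no cluster, the *value* of the witness is
$$\Psi=3\,\mathrm{cost}(\mathcal C)+\tfrac54\,\mathrm{cost}(A,B).$$

Algorithm 1 uses parameters $K,L=\widetilde O(1)$ and absolute constants $\beta,h$. They are fixed in Sections A.2 and A.3.

**Algorithm 1: BuildFrames**

1. *Freeze* each atom independently with probability $(\sigma+1)/(200E)$. Initialize $B$ to the frozen atoms.
2. Repeatedly match the pair of unmatched, unfrozen atoms of least cost, as long as that cost is below $100\Gamma$. Stop at $10^6E$ pairs, in which case the matching is *full*. Let $f$ be the cost of the last pair if the matching is full, and let $f=100\Gamma$ otherwise. Matched atoms are *active*. The other unfrozen atoms are *rigid*.
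3. Maintain the following quantities as $B$ grows.
   - The *bid* of $x$ is $b_x=\min\{d(x,B)^2,f/w_x\}$ if $x$ is rigid, and $b_x=\min\{d(x,B)^2,100\Gamma/w_x\}$ otherwise.
   - An atom is *live* if $w_xb_x>\xi\Gamma/N$.
   - $I(c)=\{x\text{ live}:\|x-c\|^2<0.9\,b_x\}$.
4. A *walk* starts at an unfrozen atom $c_0$ and takes at most $h$ steps $c_{i+1}=(1-\beta)c_i+\beta x$ with $x\in I(c_i)$. Explore the walks depth-first. On visiting $c$, add $c$ to $B$ if $|I(c)|>K$. Otherwise branch on every member of $I(c)$.
5. The bids are now final. Create a singleton bag for each unfrozen atom. For each walk $c_0,\dots,c_i$ that is valid under the final bids, create the bag $\{c_0\}\cup I(c_i)$ if it has at least two atoms.
6. Output $(B,\mathcal Q)$. If the matching is full, then for each $j\le3E$ of the form $\lfloor1.01^i\rfloor$, also output a copy in which the means of $j$ distinct random matched pairs are added to $B$. Discard outputs that are not $L$-frames.

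**Theorem 4.3** (Frame). *Suppose $N>k$ and Theorem 4.1(a) holds. With probability at least $0.97$, one of the frames output by Algorithm 1 has a witness with $\Psi\le3\,\mathrm{cost}(\mathcal C_0)+2\xi\Gamma$.*

The proof is in Sections A.2–A.4.

## 5 Main Result

Given a frame, the local search keeps $B$ open and maintains a list $S$ of $k-|B|$ *free* centers. It works on shifted atoms $y_x=x+e_x/2$, while new centers are averages of unshifted atoms.

Let $s(x)$ be the open center nearest to $y_x$. Ties favor base centers, then older centers. Put $\Phi=\sum_xw_x\|y_x-s(x)\|^2$. For a free center $s$, let $M(s)$ be the union of all bags that contain an atom served by $s$. Set
$$q=\frac{\epsilon}{4t},\quad \rho=\frac{q^t}{4tk(L+1)^{t^2}},\quad R_1=\Big\lceil\frac2\rho\ln\frac{20N}\xi\Big\rceil,\quad R_2=\Big\lceil\frac1{\epsilon\rho}\Big\rceil .$$

**Algorithm 2: SwapStep**

1. Do one of the following, each with probability $1/2$. All choices are uniform and independent.
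   - Pick $s\in S$ and $j\in\{1,\dots,t\}$. Open $j$ random $t$-means of $M(s)$.
   - Pick a bag, set $j=1$, and open a random $t$-mean of the bag.
2. Mark each old free center independently with probability $q$. The *loss* of a marked center is the cost increase from sending the atoms it now serves to their nearest unmarked centers.
3. Close the $j$ marked centers of least loss. Undo the whole step if a choice was impossible or $\Phi$ did not decrease.

**Algorithm 3: BagKMeans++**

1. Compute a coreset and its JL image $P_0$. If the coreset has at most $k$ distinct points, return them.
2. Build the kernel $X$. If $N\le k$, take $X$ as the only candidate and go to line 4.
3. For each frame from Algorithm 1, repeat the following $10t$ times. Set $e=0$ and run $T=t^2$ rounds, each consisting of:
   - (a) Set $S=\emptyset$. Scan the atoms by non-increasing weight, adding $x$ to $S$ if $w_x\,d(x,B\cup S)^2>10\Gamma$ and there is room. Fill the remaining places with arbitrary atoms.
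   - (b) Run SwapStep $R_1+i$ times, with $i$ uniform in $\{0,\dots,R_2-1\}$.
   - (c) From each resulting cluster, draw a $t$-mean of its unshifted atoms as in Lemma 3.2(c). Record these centers as a candidate.
   - (d) For each atom put $v_x=x-s(x)$, and update $e_x\leftarrow(1-\epsilon)e_x+\epsilon v_x$.
4. Take the candidate of least cost on $X$, and partition $P_0$ by nearest center. Return the means of the corresponding coreset clusters in $\mathbb R^d$.

**Theorem 5.1** (Formal version of Theorem 1.1). *Fix $\epsilon>0$. Let $P\subset\mathbb R^d$ have $n$ points, let $k\le n$ and $\delta\in(0,1/2)$, and let $C^*$ be an optimal set of $k$ centers in $\mathbb R^d$. In $\widetilde O(nd+k^2)$ expected time and space, one can compute a set $C$ of at most $k$ centers such that, with probability at least $1-\delta$,*
$$\mathrm{cost}(P,C)\le(3+\epsilon)\,\mathrm{cost}(P,C^*).$$

*Proof.* Lemma 6.1 gives the time and space of Algorithm 3. Lemma A.9 gives ratio $3+O(\epsilon)$ with probability at least $1/2$.

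Make $O(\log(1/\delta))$ independent runs. Except with probability $\delta/2$, some run succeeds and more than half of the coresets are valid. Apply one JL map, with failure probability $\delta/2$, to all coresets and outputs. Evaluate every output on every coreset, and return the output of least median cost. Each median is within $1\pm O(\epsilon)$ of the true cost, and the evaluation takes $\widetilde O(kd+k^2)$ time. Finally, rescale $\epsilon$. ∎

## 6 Running Time and Space

**Lemma 6.1** (Time and space part of Theorem 5.1). *Algorithm 3 uses $\widetilde O(nd+k^2)$ expected time and space.*

*Proof.* There are three parts.

*Preprocessing.* Line 1 takes $\widetilde O(nd)$ time. Computing $S_0$ and $X$ takes $\widetilde O(k^2)$ time, and $N=\widetilde O(k)$.

*Frames.* The matching is found by sorting all pairs. There are at most $N(K+1)^h=\widetilde O(k)$ visits, each taking $\widetilde O(N)$ time. The number of frames is $O(\log E)$.

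*Local search.* There are $\widetilde O(1)$ rounds in total, each with $\widetilde O(k)$ steps. At the start of a round, we build for each shifted atom a balanced search tree of its distances to the open centers. This takes $\widetilde O(k^2)$ time and space. A step updates every tree $O(t)$ times. By (1), $M(s)$ is computed in $\widetilde O(k)$ time. The marks are independent, so an atom finds its nearest unmarked center after scanning $O(1)$ entries in expectation. Thus a step takes $\widetilde O(k)$ expected time.

The remaining lines take $\widetilde O(kd+k^2)$ time. ∎

## 7 Conclusion

Euclidean $k$-means has a $(3+\epsilon)$-approximation in $\widetilde O(nd+k^2)$ time. It would be interesting to make the second term subquadratic at this ratio, and to make the degree of the logarithmic factors small.

# Appendix

**Roadmap.** Section A.1 proves Theorem 4.1. Sections A.2–A.4 prove Theorem 4.3. Section A.5 analyzes one local search, Section A.6 analyzes the shifts, and Section A.7 combines the parts.

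## A Correctness

### A.1 Correctness of the Kernel

**Lemma A.1** (Spare centers). *Some set $S^*$ of at most $k-3\sigma$ centers has $\mathrm{cost}(P_0,S^*)\le\mathrm{OPT}+O(\xi\Gamma)$.*

*Proof.* Assume $m\ge2$, since otherwise $\sigma=0$. By minimality of $m$, some $m-1$ centers of $S_0$ have $W_s\Delta_s^2<\Gamma/(m-1)$. The nearest-neighbor graph of $S_0$ has out-degree one, so it is 3-colorable. Hence we can delete $j\ge(m-1)/3$ of these centers while keeping their nearest neighbors. The remaining set $S_1$ has cost at most $4\Gamma$.

Give each of the $k$ optimal clusters $C$ the score $w(C)\,d(\mu(C),S_1)^2$. The scores sum to at most $2(\mathrm{OPT}+4\Gamma)\le10\Gamma$. Group the optimal means by their nearest point in $S_1$, and keep the closest mean in each group. At least $j$ other means remain. By Lemma 3.2(a), replacing one by the kept mean of its group costs at most four times its score. The $3\sigma$ cheapest replacements cost at most $40\Gamma\cdot3\sigma/j=O(\xi\Gamma)$. ∎

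Call $s\in S_0$ *isolated* if $W_s\Delta_s^2\ge\lambda$. Given a set $S$ and $\theta\le0.1$, call $s$ *$\theta$-matched* if it is isolated, $d(s,S)^2\le\theta^2\lambda/W_s$, and exactly one point of $S$ lies in the open ball of radius $\Delta_s/2$ around $s$.

**Lemma A.2.** *If $|S|\le k$ and $\sum_sW_s\,d(s,S)^2=O(\Gamma)$, then all but $O(m/\theta^2)$ centers of $S_0$ are $\theta$-matched.*

*Proof.* The first two conditions fail for $g=O(m/\theta^2)$ centers. The balls of the other $k-g$ centers are disjoint, and each contains a point of $S$. So at most $g$ of them contain two. ∎

*Proof of Theorem 4.1.* Let $\mathcal U$ consist of $S^*$ and all $t$-means formed from points of $P_0$ and means of cores. This set does not depend on the sample, and $\log|\mathcal U|=\widetilde O(1)$. We show that
$$|\mathrm{cost}(X,S)+\omega-\mathrm{cost}(P_0,S)|=O(\xi\Gamma)\tag{2}$$
for every $S\subseteq\mathcal U$ of size at most $k$ that costs at most $10\Gamma$ on $P_0$ or on $X$. Together with Lemma A.1, this gives both claims.

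*Weights.* One sample adds weight at most $mW_s/(U\xi^2)$ to the cell of $s$. By the Chernoff bound, every cell has kernel weight $(1\pm\xi)W_s$, except with probability $2k\exp(-U\xi^4/(3m))$. Also, sending all atoms to the centers of their cells costs at most $\Gamma$. The triangle inequality now gives $\sum_sW_s\,d(s,S)^2=O(\Gamma)$ for every $S$ under consideration.

*Cores.* If $s$ is $0.1$-matched, its core and the mean of its core all have the same nearest center in $S$. By Lemma 3.2(a), this core contributes no error to (2).

Any other core lies, with its mean, within $r=\xi\sqrt{\lambda/W_s}$ of $s$. Its error is at most
$$W_s\big(4r\,d(s,S)+3r^2\big)=O(\xi)\big(W_s\,d(s,S)^2+\lambda\big).$$
By Lemma A.2 there are $O(m)$ such cores, so their total error is $O(\xi\Gamma)$.

*Light points.* Obtain $S'$ from $S$ by moving, for each $\xi^2$-matched $s$, the center nearest to $s$ onto $s$. A light point is at distance at least $\xi\sqrt{\lambda/W_s}$ from every isolated $s$. This holds by definition in its own cell, and otherwise because the distance is at least $\Delta_s/2$. So $d(x,S)=(1\pm\xi)\,d(x,S')$ for light $x$. Likewise, the distances $D_s=d(s,S')$ satisfy $\sum_sW_sD_s^2=O(\Gamma)$. It therefore suffices to bound the error of the light points for $S'$.

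By Lemma A.2, $S'$ differs from $S_0$ in $O(m/\xi^4)$ points. So there are only $\exp(\widetilde O(m))$ possible sets $S'$. Fix one. For a light $x$ in the cell of $s$,
$$|d(x,S')^2-D_s^2|\le\xi D_s^2+2\|x-s\|^2/\xi .$$
Hence $d(x,S')^2=(1\pm\xi)D_s^2+g(x)$ for a fixed function $g$ with $|g(x)|\le2\|x-s\|^2/\xi$.

The first term contributes error $O(\xi\Gamma)$, by the estimate on cell weights. For $g$, each sample contributes at most $2\Gamma/(U\xi)$ in absolute value. By Hoeffding's inequality, the error exceeds $\xi\Gamma$ with probability at most $2\exp(-U\xi^4/8)$. A union bound with a suitable $U=\widetilde O(m)$ proves (2). ∎

### A.2 Size of the Frame

By construction, every pair of rigid atoms costs at least $f$. There are $O(E)$ active atoms.

**Lemma A.3.** *For suitable $K,L=\widetilde O(1)$, the following hold with probability at least $0.98$.*

*(a) At most $\sigma$ frozen atoms lie in non-singleton clusters of $\mathcal C_0$.*

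*(b) Line 4 adds at most $\sigma$ centers.*

*(c) Every output of line 6 with $|B|\le k$ is an $L$-frame.*

*Proof.* (a) The expected number is at most $(\sigma+1)/100$. By Markov's inequality, (a) holds with probability at least $0.99$.

(b) Suppose $I(c)$ contains $r\ge1$ rigid atoms. Their cost as a cluster is below $0.9rf$, and it is at least $(r-1)f$ by Lemma 3.2(b). So $r\le9$. Each added center therefore multiplies the bids of more than $K-9$ live active atoms by less than $0.9$. This can happen $O(\log(N/\xi))$ times to an atom while it is live. Hence $O(E\log(N/\xi))/(K-9)$ centers are added. This is below $\sigma+1$ for a suitable $K=\widetilde O(1)$.

(c) The sets $I(c)$ only shrink, and $I(c)$ becomes empty when $c$ enters $B$. By induction on length, every walk valid under the final bids was visited, and its endpoint now has $|I(c)|\le K$. So bags have at most $K+1$ atoms, and each starting atom yields at most $(K+1)^h$ bags.

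A start $z$ yields a non-singleton bag only if $I(z)$ contains an atom $x\ne z$. Suppose $z$ is rigid. Then $x$ is active, because otherwise $\mathrm{cost}(\{x,z\})\le w_x\|x-z\|^2<f$. Moreover, $z$ is closer to $x$ than every frozen atom is.

The freezing probability is $1/\widetilde O(1)$. So with probability at least $0.99$, every atom has only $\widetilde O(1)$ atoms closer to it than all frozen ones. In that event there are $\widetilde O(E)$ such starts, rigid or active, and hence $\widetilde O(E)$ non-singleton bags.

Finally, $N\le k+E$, and $B$ has at most $4E$ points besides the frozen atoms. So there are at most $k-|B|+5E$ singleton bags. Since $E=\widetilde O(\sigma+1)$, inequality (1) follows. ∎

### A.3 Stable Clusters Lie in Bags

In this section, $B$ and the bids are those of line 5. Call a set $C$ of live atoms *stable* if, for every $Z\subseteq C$,
$$\sum_{x\in Z}w_xb_x\ \ge\ \tfrac73\big(\mathrm{cost}(C)-\mathrm{cost}(C\setminus Z)\big).\tag{3}$$
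We take $\beta=10^{-14}$ and $h=10^{17}$, with no attempt to optimize them.

**Lemma A.4.** *Every nonempty stable set $C$ with $\mathrm{cost}(C)\le100\Gamma$ lies in a bag.*

*Proof.* Assume $|C|\ge2$. Translate, and rescale weights and lengths, so that $C$ has mean $0$, weight $1$ and cost $1$. Taking $Z=\{x\}$ in (3) gives $b_x\ge\frac73\|x\|^2$. We prove four facts.

**(i) If $x\in C$ is nonzero and $\|x\|\ge3\|c\|$, then $x\in I(c)$.** Indeed,
$$\|x-c\|^2\le\tfrac{16}9\|x\|^2<2.1\|x\|^2\le0.9\,b_x .$$

**(ii) If $\|c\|\le0.1$, then every active atom of $C$ is in $I(c)$.** By (i), we may assume $\|x\|<0.3$. Taking $Z=C$ in (3) shows that each base center $z$ satisfies $1+\|z\|^2\ge7/3$, so $\|z\|>1.1$. Also, $100\Gamma/w_x\ge1$ in the new units. Thus $b_x\ge0.64$, while $\|x-c\|^2\le0.16$.

**(iii) $C$ has at most one rigid atom.** A rigid $x\in C$ has $w_x\|x\|^2\le3f/7$. Two of them would form a pair of cost at most $6f/7<f$.

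**(iv) Some walk reaches a point of norm at most $0.03$.** Start at an atom of $C$ of least norm; this norm is at most $1$. Suppose the current point $c$ satisfies $0.03<\|c\|\le\min_{x\in C}\|x\|$. Define
$$Z=\{x\in C:\ \langle x,c\rangle\le0.99\|c\|^2,\ \|x\|\le10^4\}.$$
We show that $Z$ meets $I(c)$. Put
$$\gamma=\sum_{x\in C\setminus Z}w_x,\qquad a=\sum_{x\in C\setminus Z}w_x\langle x,c\rangle,\qquad F=a+\sum_{x\in Z}w_x\|x\|^2 .$$
Each $x\in C\setminus Z$ satisfies $\langle x,c\rangle\ge0.99\|c\|^2-2\cdot10^{-4}\|c\|\|x\|^2$. Summing, and using $\|c\|>0.03$, gives $a\ge(\gamma-0.02)\|c\|^2$. Also, $\sum_Zw_x\|x\|^2\ge(1-\gamma)\|c\|^2$. Hence $F\ge0.98\|c\|^2$.

Since $C$ has mean zero,
$$\sum_Zw_x\|x-c\|^2=\sum_Zw_x\|x\|^2+2a+(1-\gamma)\|c\|^2\le2F .$$
On the other hand, serving $C\setminus Z$ from $c$ shows that
$$\mathrm{cost}(C)-\mathrm{cost}(C\setminus Z)\ge\sum_Zw_x\|x\|^2+2a-\gamma\|c\|^2\ge F-0.02\|c\|^2\ge0.97F .$$
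By (3), $0.9\sum_Zw_xb_x\ge2.1\cdot0.97F>2F$. So some $x\in Z$ lies in $I(c)$. Stepping toward it gives
$$\|c+\beta(x-c)\|^2\le(1-0.02\beta)\|c\|^2+4\cdot10^8\beta^2\le(1-0.01\beta)\|c\|^2 .$$
Since $(1-0.01\beta)^h<0.03^2$, fact (iv) follows.

If $C$ has a rigid atom $z$ of norm at most $0.1$, then $C\subseteq\{z\}\cup I(z)$ by (ii) and (iii). Otherwise take the point $c$ from (iv). Then $C\subseteq I(c)$ by (i) and (ii). ∎

### A.4 Existence of a Witness

*Proof of Theorem 4.3.* Condition on Lemma A.3. We modify $\mathcal C_0$ in three stages. In the first two, $B$ is the set of line 5.

*Peeling.* Start with $\mathcal C=\mathcal C_0$ and $A=\emptyset$, and track
$$J=3\,\mathrm{cost}(\mathcal C)+\tfrac97\sum_{x\in A}w_xb_x .$$
Move the frozen singletons to $A$. From the non-singleton clusters, move to $A$ all atoms that are not live. This raises $J$ by at most $2\xi\Gamma$.

Next, while a subset $Z$ of a remaining cluster violates (3), move $Z$ to $A$. This lowers $J$, because $\frac97\cdot\frac73=3$. Discard empty clusters. Unfrozen singletons of $\mathcal C_0$ are never moved. By Lemma A.4, every remaining cluster lies in a bag, and
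$$J\le3\,\mathrm{cost}(\mathcal C_0)+2\xi\Gamma\le7\Gamma .$$
Each frozen singleton trades one cluster for one base center. So Lemma A.3(a) and (b) give $|B|+|\mathcal C|\le k-\sigma$.

*Capped bids.* Let $V=\{x\in A:b_x<d(x,B)^2\}$. If $V$ is empty, then $\mathcal C$ is a witness of value at most $J$, and we are done.

Otherwise, $J<100\Gamma$ forces every $x\in V$ to be rigid, with $w_xb_x=f<100\Gamma$. In particular, the matching is full. Also $|V|\le2E$, since these atoms came from non-singleton clusters. Turn each of them into a singleton cluster. This lowers $J$ by $\frac97f|V|$ and uses $|V|$ extra centers.

*Recovering the centers.* Choose $i$ with $1.01|V|\le1.01^i\le1.01^2|V|$, and take the output of line 6 for $j=\lfloor1.01^i\rfloor$. Call a chosen pair *good* if both its atoms are singletons of $\mathcal C_0$, and *bad* otherwise. At most $2E$ of the $10^6E$ matched pairs can be bad. By Markov's inequality, with probability at least $0.99$ at most $|V|/200$ chosen pairs are bad.

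Move the atoms of the good pairs to $A$. A good pair replaces two clusters by one base center, and a bad pair adds one base center. The net saving is at least $j-\lfloor|V|/100\rfloor\ge|V|$ centers, so we have a witness. The moved atoms add at most $\frac54jf\le\frac97f|V|$ to its value. Hence $\Psi\le3\,\mathrm{cost}(\mathcal C_0)+2\xi\Gamma$. ∎

### A.5 Cost Reduction

Fix a frame and a witness $\mathcal C$ of value $\Psi\le7\Gamma$. Fix also the shifts $e$ and the current free centers. For families of vectors indexed by atoms, use the inner product $\langle u,v\rangle=\sum_xw_x\langle u_x,v_x\rangle$. With $v_x=x-s(x)$, we have $\Phi=\|v+e/2\|^2$. Put $\Theta=\Psi+\|e\|^2$.

For $C\in\mathcal C$, consider the function $c\mapsto\sum_{x\in C}w_x\|y_x-c\|^2$. Let $o_C$ minimize it among the $t$-means of $C$, and let $\eta_C$ minimize it among $\{s(x):x\in C\}$. For $x\in A$, let $\pi(x)$ be the base center nearest to $x$. Define

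- $\phi_x=w_x\|y_x-s(x)\|^2$ for every atom;
- $a_x=w_x\|y_x-o_C\|^2$ and $r_x=w_x\|y_x-\eta_C\|^2$ for $x\in C$;
- $r_x=w_x\|y_x-\pi(x)\|^2$ for $x\in A$.

Then $r_x\ge\phi_x$ for all $x$. The *gap* is
$$G=\sum_{x\notin A}(\phi_x-a_x)-\sum_x(r_x-\phi_x).$$

We use three orthogonal projections whose sum is the identity. $\Pi_1$ averages within each cluster, and $\Pi_2$ subtracts that average; both vanish on $A$. $\Pi_3$ restricts to $A$. Let $u_x=x-\mu(C)$ for $x\in C$, and let $u_x=x-\pi(x)$ for $x\in A$. Then $\Psi=3\|\Pi_2u\|^2+\frac54\|\Pi_3u\|^2$.

**Lemma A.5.** *We have $\sum a_x+\sum r_x=O(\Phi+\Theta)$, and*
$$G\ge\|v\|^2-(1+\epsilon)\Psi+\langle v-e,\ e+\Pi_2(e+2u)\rangle .$$

*Proof.* Write $u_i,v_i,e_i$ for the images under $\Pi_i$. Comparing $o_C$ with a random $t$-mean as in Lemma 3.2(c) gives
$$\sum_{x\notin A}a_x\le\|e_1/2\|^2+\|u_2+e_2/2\|^2+\epsilon\|u_2\|^2 .$$
Compare $\eta_C$ with $s(x')$, where $x'\in C$ is drawn proportionally to weight. Lemma 3.2(a), applied to the shifted cluster, gives
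$$\sum_{x\notin A}r_x\le\|u_2+e_2/2\|^2+\|v_1+e_1/2\|^2+\|v_2-u_2\|^2 .$$
Also, $\sum_{x\in A}r_x=\|u_3+e_3/2\|^2$. These bounds imply the first claim.

Substitute them into $G=\sum_{x\notin A}(2\phi_x-a_x-r_x)+\sum_{x\in A}(\phi_x-r_x)$. Apart from the term $-\epsilon\|u_2\|^2$, the three subspaces contribute, in order,
$$\begin{aligned}
&\|v_1\|^2+\langle v_1-e_1,e_1\rangle+\|e_1\|^2,\\
&\|v_2\|^2-3\|u_2\|^2+\langle v_2-e_2,\,2e_2+2u_2\rangle+2\|e_2\|^2,\\
&\|v_3\|^2-\tfrac54\|u_3\|^2+\langle v_3-e_3,e_3\rangle+\|e_3-u_3/2\|^2 .
\end{aligned}$$
Drop the last term of each line and add. ∎

The next lemma shows that marking finds nearly the best centers to close.

**Lemma A.6.** *Let $Z$ be the open centers after line 1 of SwapStep. Let $D$ be any $j$ old free centers, and put $\tau_x=d(y_x,Z\setminus D)$. With probability at least $q^t/2$, the step ends with cost at most*
$$\sum_xw_x\tau_x^2+O(\epsilon)\sum_{x:\,s(x)\in D}w_x\tau_x^2,$$
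*where $s(x)$ is the assignment before the step.*

*Proof.* Condition on all of $D$ being marked, which has probability at least $q^t$. Call an atom *bad* if its nearest center in $Z\setminus D$ is marked. This has probability at most $q$.

For $z\in D$, consider the atoms that $z$ serves in $Z$; they all have $s(x)=z$. We apply Markov's inequality $2j$ times. With probability at least $1-2tq/\epsilon=1/2$, the bad atoms of every $z\in D$ carry at most an $\epsilon$ fraction of its $\sum w_x$ and of its $\sum w_x\tau_x^2$.

Suppose $z$ serves some atom, and let $x'$ minimize $\tau_{x'}$ among its atoms that are not bad. Then $\tau_{x'}^2\le2\sum w_x\tau_x^2/\sum w_x$. A bad atom $x$ reaches an unmarked center through $z$ and $y_{x'}$, within distance $\tau_x+2\tau_{x'}$. So the loss of $z$ is at most
$$\sum w_x\big(\tau_x^2-\|y_x-z\|^2\big)+O(\epsilon)\sum w_x\tau_x^2 .$$
Closing marked centers raises the cost by at most the sum of their losses. The centers chosen in line 3 have total loss at most that of $D$. ∎

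**Lemma A.7.** *One SwapStep decreases $\Phi$ in expectation by at least $\rho\,\big(G-c_0\epsilon(\Phi+\Theta)\big)$, for an absolute constant $c_0$.*

*Proof.* We split $\mathcal C$ into groups. Each group defines a test swap, which opens its centers $o_C$ and closes equally many free centers.

If some free center serves no atom, make each cluster a group, and let every test close that center.

Otherwise every $M(s)$ is nonempty. Indeed, an atom located at a base center always has $e_x=v_x=0$ and is served by a base center, and all other atoms lie in bags. By (1), $\sum_s(|M(s)|-1)\le L(\sigma+1)$. So at most $\sigma$ free centers have $|M(s)|>L+1$.

Say that $s$ *captures* $C$ if $\eta_C=s$. In that case $C\subseteq M(s)$. A free center is

- *lonely* if it captures no cluster;
- *regular* if it captures between $1$ and $t$ clusters and $|M(s)|\le L+1$;
- *crowded* if it captures more than $t$ clusters.

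The clusters captured by a regular center form one group, whose test closes that center. Every other cluster is a group by itself. Each test completes its list of closed centers with a uniformly random subset of the lonely centers.

We check that there are enough lonely centers. Let $\ell$, $g$ and $\kappa$ count the lonely, regular and crowded centers. The tests need $\nu=|\mathcal C|-g$ lonely centers in total. Since $|\mathcal C|+\sigma\le|S|\le\ell+g+\kappa+\sigma$, we have $\ell\ge\nu-\kappa$. Also $\nu\ge(t+1)\kappa$. So $\ell\ge\nu$ if $\kappa=0$, and $\ell\ge t$ otherwise. Thus every test is possible. Moreover $\nu\le(1+1/t)\ell$, so each center is closed at most $1+\epsilon$ times in expectation.

In a test, send the atoms of each cluster $C$ in the group to $o_C$. Send any other atom whose center closes to its own $\eta_C$ or to $\pi(x)$. That center stays open, since a closed center captures no cluster outside the group. The saving is at least
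$$\sum_{x\text{ in the group}}(\phi_x-a_x)-\sum_{x:\ s(x)\text{ closed}}(r_x-\phi_x).$$
Subtract the error term of Lemma A.6 and sum over the tests. In both cases above, the expected total is at least $G-O(\epsilon)(\sum a_x+\sum r_x)$.

Different groups correspond to different outcomes of line 1, because their clusters are disjoint. By (1) there are at most $k(L+1)$ bags. So each of these outcomes has probability at least $1/(2tk(L+1)^{t^2})$. A step never increases $\Phi$, so Lemmas A.5 and A.6 give the claim. ∎

### A.6 Effect of the Shifts

**Lemma A.8.** *Suppose the frame has a witness of value $\Psi\le7\Gamma$. Let $v^0,\dots,v^{T-1}$ be the vectors of line 3(d) in one repetition. Then*
$$\frac1T\sum_i\mathbb E\|v^i\|^2\le(1+O(\epsilon))\Psi+O(\xi\Gamma).$$

*Proof. One round.* Fix $e$. The scan in line 3(a) adds no atom of $A$, since these have $w_x\,d(x,B)^2\le\Psi$. It adds at most one atom of each $C\in\mathcal C$, because $w_x\le w_{x'}$ implies $w_x\|x-x'\|^2\le2\,\mathrm{cost}(C)\le\Psi$ for $x,x'\in C$. So it never runs out of room, and initially $\Phi\le20N\Gamma+\|e\|^2$.

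Let $G'=G-c_0\epsilon(\Phi+\Theta)$. Lemma A.5 and Cauchy–Schwarz give $G'\ge\Phi/2-O(\Theta)$. By Lemma A.7, $\mathbb E\Phi\le\xi\Gamma+O(\Theta)$ after $R_1$ steps, and at all later times.

The next $R_2$ steps decrease $\mathbb E\Phi$ by at most this amount. By Lemma A.7 again, at the random stopping time $\mathbb EG'\le\epsilon(\xi\Gamma+O(\Theta))$. Hence the output of the round satisfies
$$\mathbb E[G\mid e]\le O(\epsilon)(\Psi+\|e\|^2)+O(\xi\Gamma).\tag{4}$$

*All rounds.* Let $e^i$ be the shift in round $i$, so that $e^0=0$ and $e^{i+1}=e^i+\epsilon(v^i-e^i)$. By convexity, $\|e^{i+1}\|^2\le(1-\epsilon)\|e^i\|^2+\epsilon\|v^i\|^2$. Summing gives
$$\sum_{i<T}\|e^i\|^2\le\sum_{i<T}\|v^i\|^2.\tag{5}$$
Define the potential
$$H(e)=\tfrac12\|e\|^2+\tfrac12\|\Pi_2(e+2u)\|^2 .$$
The witness is fixed, so $H$ is the same in every round. Its gradient is $e+\Pi_2(e+2u)$, which is the vector in Lemma A.5. Its Hessian has norm at most $2$, so
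$$\langle v^i-e^i,\nabla H(e^i)\rangle\ge\frac{H(e^{i+1})-H(e^i)}{\epsilon}-\epsilon\|v^i-e^i\|^2 .$$
We have $H\ge0$ and $H(0)\le\Psi$. By (5), these inner products sum to at least $-\Psi/\epsilon-4\epsilon\sum_i\|v^i\|^2$.

Now sum Lemma A.5 over the rounds, and apply (4) and (5):
$$(1-O(\epsilon))\sum_i\mathbb E\|v^i\|^2\le T(1+O(\epsilon))\Psi+\Psi/\epsilon+O(T\xi\Gamma).$$
Since $T\ge\epsilon^{-2}$, the claim follows. ∎

### A.7 Correctness of BagKMeans++

**Lemma A.9** (Correctness part of Theorem 5.1). *With probability at least $1/2$, Algorithm 3 returns at most $k$ centers of cost at most $(3+O(\epsilon))\,\mathrm{cost}(P,C^*)$.*

*Proof.* The coreset is valid with probability at least $2/3$. This already settles the case where line 1 returns.

Otherwise, each of the following has probability at least $0.99$: the JL map succeeds, $\Gamma=O(\log k)\,\mathrm{OPT}$, and Theorem 4.1 holds. The second event gives $\xi\Gamma=O(\epsilon)\,\mathrm{OPT}$. We show that the chosen candidate $S$ satisfies
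$$\mathrm{cost}(X,S)\le3(\mathrm{OPT}-\omega)+O(\epsilon)\,\mathrm{OPT}.\tag{6}$$
If $N\le k$, the left side is zero, and (6) follows from Theorem 4.1(a).

If $N>k$, then with probability at least $0.97$, Theorem 4.3 gives a witness with $\Psi\le3(\mathrm{OPT}-\omega)+O(\xi\Gamma)$. By Lemma 3.2, the candidate of round $i$ has expected cost at most $(1+\epsilon)\|v^i\|^2$. By Lemma A.8, the best candidate of one repetition has expected cost at most $(1+O(\epsilon))\Psi+O(\xi\Gamma)$. By Markov's inequality, it is within a factor $1+\epsilon$ of this bound with probability at least $\epsilon/2$. So one of the $10t$ repetitions gives (6) with probability at least $0.99$.

Theorem 4.1(b) and $\omega\ge0$ now give $\mathrm{cost}(P_0,S)\le(3+O(\epsilon))\,\mathrm{OPT}$. By Lemma 3.2(b), the JL map preserves the cost of every partition within $1\pm\epsilon$. So the returned means are a $(3+O(\epsilon))$-approximation on the coreset, and therefore on $P$. The total failure probability is at most $1/3+0.07<1/2$. ∎
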